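\documentclass[11pt,reqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\<{\langle}
\def\>{\rangle}
\def\hR{\widehat{R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\Ball{{\sf B}}
\def\op{{\rm op}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\bZ{{\boldsymbol Z}}
\def\bv{{\boldsymbol v}}
\def\bw{{\boldsymbol w}}
\def\bA{{\boldsymbol A}}
\def\bzero{{\boldsymbol 0}}
\def\btheta{{\boldsymbol \theta}}
\def\hbtheta{\hat{\boldsymbol \theta}}

\title{The Landscape of Empirical Risk without Nets or Degree Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mei, Bai and Montanari showed that the gradient and Hessian of a non-convex empirical risk, with $p$ parameters and $n$ samples, converge uniformly at rate $\sqrt{p(\log n)/n}$. They deduced that its critical points are in bijection with those of a strongly Morse population risk. Their proofs use $\varepsilon$-nets for the first result, and degree theory and Morse theory for the second.

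We give short, elementary proofs of both results. The gradient and the Hessian are controlled together, by applying H\"older's inequality to the volume of the set where the error is large. The bijection is the flow of an ordinary differential equation, which also preserves the index and bounds the distance between matched points. Two of the original hypotheses turn out to be unnecessary.
\end{abstract}

\section{Introduction}

Many estimators are defined by minimizing an average of losses. From i.i.d.\ observations $\bZ_1,\dots,\bZ_n$ and a loss function $\ell$, one forms the empirical risk and its expectation, the population risk:
\begin{align}
\hR_n(\btheta)\equiv\frac1n\sum_{i=1}^n\ell(\btheta;\bZ_i)\,,\qquad
R(\btheta)\equiv\E\,\ell(\btheta;\bZ)\,,\qquad \btheta\in\reals^p\,.
\end{align}
When $\ell$ is not convex, the outcome of a descent algorithm depends on the critical points of $\hR_n$. These are not controlled by the size of $\hR_n-R$, since a small but rapidly oscillating error can create many local minima.

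Mei, Bai and Montanari \cite{MBM} addressed this by bounding the first two derivatives of the error. Their main theorem says that, for $n\gtrsim p\log p$, both $\nabla\hR_n-\nabla R$ and $\nabla^2\hR_n-\nabla^2R$ are $O(\sqrt{p(\log n)/n})$ uniformly on a ball. The proof makes one pass for each derivative. A pass takes a net of parameters and a net of directions, splits the error into three terms, bounds these separately, and tunes the mesh. To match the critical points of $\hR_n$ with those of $R$, they then decompose the region of small gradient into components. Morse theory and the degree of the Gauss map count the critical points in each component, and a third-order Taylor expansion locates them.

This paper replaces both arguments. The statements are in Section~\ref{sec:Results}, after a discussion of earlier work in Section~\ref{sec:Related}.
\begin{description}
\item[Gradient and Hessian in one pass.] We encode both errors in one scalar function on a convex set. This function exceeds half of its maximum on a shrunken copy of the set, so a large maximum forces the function to be large on a set of substantial volume. On the other hand, the expected volume of that set is bounded by a tail probability at a single point. H\"older's inequality combines the two facts (Appendix~\ref{app:Uniform}). The proof uses no covering numbers and no a priori bound on the Hessian.

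\item[Critical points by continuation.] We deform $R$ linearly into $\hR_n$ and let each critical point move with the deformation. It obeys a differential equation that can be solved forward and backward, and this is the bijection (Appendix~\ref{app:Morse}). The same equation bounds the speed of the point, so the condition on $\nabla^3R$ imposed in \cite{MBM} can be dropped.
\end{description}
Apart from calculus and the Chernoff bound, the tools are Fubini's theorem, H\"older's inequality, and existence and uniqueness for ordinary differential equations. We do not revisit the sparse regime or the applications in \cite{MBM}.

\subsection{Notations}

We write $\Ball^p(r)$ for the closed Euclidean ball of radius $r$ about the origin of $\reals^p$, and $a\vee b$, $a\wedge b$ for the maximum and minimum of $a$ and $b$. A symmetric matrix $\bA$ has operator norm $\|\bA\|_{\op}=\max_{\|\bv\|_2\le1}|\<\bv,\bA\bv\>|$. The index of a critical point is the number of negative eigenvalues of the Hessian at that point. Throughout,
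\[
\Delta\equiv\hR_n-R\,.
\]

\section{Related literature}\label{sec:Related}

The ideas used below all have precedents. Our contribution is to combine them into proofs of the theorems of \cite{MBM}, which to our knowledge has not been done.

\vspace{0.25cm}

\noindent\emph{Uniform convergence of derivatives.} Tzen, Liang and Raginsky \cite{TLR} reprove the uniform bounds by the method of \cite{MBM}, for losses whose derivatives are bounded and Lipschitz uniformly in the data. Foster, Sekhari and Sridharan \cite{FSS} use vector-valued Rademacher complexities, and obtain dimension-free bounds for structured losses such as generalized linear models. Closest to us is the streamlined net argument of Wang \cite{Wang}, who bounds the gradient error for losses of the form $\ell(\<\btheta,\bx\>)$. That argument indexes the error by a parameter and a direction jointly, and lets the Lipschitz constant of the process involve its own supremum. We use both devices. Wang still needs a net, and a separate lemma bounding the Hessian. Here the Hessian error is part of the process, so the same supremum also controls the variation of the gradient error in $\btheta$.

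\vspace{0.25cm}

\noindent\emph{Volume arguments.} Shrinking a convex body towards an optimizer is a known trick. It appears in random search (see Zabinsky and Smith \cite{ZS}, and \cite[Lemma 29]{MV}) and in Blum and Kalai's analysis of universal portfolios \cite{BK}. Bounding a random supremum through an integral is the principle behind the lemma of Garsia, Rodemich and Rumsey \cite{GRR}, and behind PAC-Bayesian bounds for random matrices \cite{Zhi}. Covering numbers are themselves estimated by comparing volumes. Comparing volumes directly has the advantage that the scale may depend on the sample, whereas a net used in a union bound must be fixed in advance.

\vspace{0.25cm}

\noindent\emph{Stability of critical points.} The decomposition into components used in \cite{MBM} is followed in \cite{ZF}, and extended to degenerate population risks in \cite{LTW}. The short proof in \cite[Proposition 7]{TLR} shows that $\hR_n$ is strongly Morse, as in our first step, but does not give the bijection. Maullin-Sapey and Davenport \cite{MD} study convergence of the number of critical points, using the Poincar\'e--Hopf and mountain pass theorems under $C^1$ convergence, and the homotopy proof of the Morse lemma under $C^2$ convergence. The differential equation we use is due to Davidenko \cite{Dav} and is standard in numerical continuation \cite{AG}.

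\section{Uniform convergence results}\label{sec:Results}

Fix $r,\tau>0$. The loss $\ell(\btheta;\bz)$ is twice continuously differentiable in $\btheta\in\Ball^p(r)$ and integrable in $\bz$. The following assumptions are those of \cite{MBM}, except that we omit their bound on $\|\nabla^2R\|_{\op}$ at one point.

\begin{assumption}[Sub-Gaussian gradient]\label{ass:Grad}
For all $\btheta\in\Ball^p(r)$ and $\bw\in\reals^p$,
\[
\E\exp\big\<\bw,\nabla\ell(\btheta;\bZ)-\E\nabla\ell(\btheta;\bZ)\big\>\le\exp\big(\tau^2\|\bw\|_2^2/2\big)\,.
\]
\end{assumption}

\begin{assumption}[Sub-exponential Hessian]\label{ass:Hess}
For all $\btheta\in\Ball^p(r)$ and $\bv\in\Ball^p(1)$,
\[
\E\exp\Big(\tau^{-2}\big|\big\<\bv,\big[\nabla^2\ell(\btheta;\bZ)-\E\nabla^2\ell(\btheta;\bZ)\big]\bv\big\>\big|\Big)\le2\,.
\]
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{ass:Lip}
The map $\btheta\mapsto\nabla^2\ell(\btheta;\bz)$ is $J(\bz)$-Lipschitz on $\Ball^p(r)$ in operator norm, where $\E J(\bZ)\le J_*\le\tau^3p^{c_h}$ for some constant $c_h$.
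\end{assumption}

These assumptions give integrable bounds on $\nabla\ell$ and $\nabla^2\ell$ over the ball, so $R$ can be differentiated twice under the expectation. In particular, $\nabla^2R$ is $J_*$-Lipschitz.

The first result is \cite[Theorem 1]{MBM}.

\begin{theorem}\label{thm:Uniform}
Let Assumptions \ref{ass:Grad}--\ref{ass:Lip} hold and let $\delta\in(0,1)$. Set
\[
C=C_0\cdot\Big(c_h\vee\log\frac{r\tau\vee1}{\delta}\vee1\Big)\,,\qquad C_0=10^5\,.
\]
If $n\ge Cp\log(p\vee2)$, then with probability at least $1-\delta$ we have both
\begin{align*}
(a)\qquad&\sup_{\btheta\in\Ball^p(r)}\big\|\nabla\hR_n(\btheta)-\nabla R(\btheta)\big\|_2\le\tau\sqrt{\frac{Cp\log n}{n}}\,,\\
(b)\qquad&\sup_{\btheta\in\Ball^p(r)}\big\|\nabla^2\hR_n(\btheta)-\nabla^2R(\btheta)\big\|_{\op}\le\tau^2\sqrt{\frac{Cp\log n}{n}}\,.
\end{align*}
\end{theorem}

To pass from derivatives to critical points, one needs a quantitative form of non-degeneracy.

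\begin{definition}[\cite{MBM}]
A twice differentiable $F:\Ball^p(r)\to\reals$ is \emph{$(\varepsilon,\eta)$-strongly Morse} if, whenever $\|\nabla F(\btheta)\|_2\le\varepsilon$, the point $\btheta$ is interior to the ball and all eigenvalues of $\nabla^2F(\btheta)$ have absolute value at least $\eta$.
\end{definition}

The second result is \cite[Theorem 2]{MBM}. There, part $(b)$ requires a further lower bound on $n$ in terms of $\sup\|\nabla^3R\|_{\op}$.

\begin{theorem}\label{thm:Morse}
Under the hypotheses of Theorem \ref{thm:Uniform}, suppose that $R$ is $(\varepsilon,\eta)$-strongly Morse and that $n\ge4Cp\log n\cdot\big((\tau^2/\varepsilon^2)\vee(\tau^4/\eta^2)\big)$. Then, with probability at least $1-\delta$, the function $\hR_n$ is $(\varepsilon/2,\eta/2)$-strongly Morse, and the critical points of $R$ and of $\hR_n$ can be listed without repetition as $\btheta^{(1)},\dots,\btheta^{(k)}$ and $\hbtheta_n^{(1)},\dots,\hbtheta_n^{(k)}$ so that, for every $j$:
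\begin{enumerate}
\item[$(a)$] The points $\btheta^{(j)}$ and $\hbtheta_n^{(j)}$ have the same index.
\item[$(b)$] Their distance satisfies $\displaystyle\big\|\hbtheta_n^{(j)}-\btheta^{(j)}\big\|_2\le\frac{2\tau}{\eta}\sqrt{\frac{Cp\log n}{n}}$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Conventions}
We have made explicit three conventions that are tacit in \cite{MBM}. We write $r\tau\vee1$ for $r\tau$ and $\log(p\vee2)$ for $\log p$, which changes nothing when $r\tau\ge1$ and $p\ge2$. We also keep the sample size condition of Theorem \ref{thm:Uniform} in Theorem \ref{thm:Morse}, whose original proof uses it as well. Appendix \ref{app:Degenerate} shows that the statements become false if any of the three is dropped.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:Uniform}}\label{app:Uniform}

We prove a tail bound valid for all $n$ and $p$, and then substitute the parameters of the theorem.

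\begin{proposition}\label{prop:Tail}
Let Assumptions \ref{ass:Grad}--\ref{ass:Lip} hold, let $t,u>0$, and put $\gamma=t^2\wedge u^2\wedge u$. Then
\begin{align}\label{eq:Tail}
\prob\Big(\sup_{\Ball^p(r)}\|\nabla\Delta\|_2\ge\tau t\ \ \text{or}\ \sup_{\Ball^p(r)}\|\nabla^2\Delta\|_{\op}\ge\tau^2u\Big)
\le16\Big(1+\frac{r\tau u}{t}+\frac{rJ_*}{\tau^2u}\Big)\exp\Big(-\frac{n\gamma}{48p}\Big)\,.
\end{align}
\end{proposition}

\begin{proof}
On the convex set $K=\Ball^p(r)\times\Ball^p(1)\subseteq\reals^{2p}$, define
\[
X(\btheta,\bv)=\frac{|\<\bv,\nabla\Delta(\btheta)\>|}{\tau t}\vee\frac{|\<\bv,\nabla^2\Delta(\btheta)\bv\>|}{\tau^2u}\,,\qquad
M=\max_KX\,,\qquad
V=\frac{{\rm vol}\{\bx\in K:X(\bx)\ge1/2\}}{{\rm vol}\,K}\,.
\]
The event in \eqref{eq:Tail} is $\{M\ge1\}$.

\medskip
\noindent{\bf Step 1.} \emph{The volume $V$ is small on average.}

Fix $(\btheta,\bv)\in K$. By Assumption \ref{ass:Grad}, $\<\bv,\nabla\Delta(\btheta)\>/\tau$ is an average of $n$ independent variables whose moment generating functions are at most $e^{\lambda^2/2}$. By Assumption \ref{ass:Hess}, $\<\bv,\nabla^2\Delta(\btheta)\bv\>/\tau^2$ is an average of $n$ independent copies of a centered variable $Y$ with $\E e^{|Y|}\le2$. For $|\lambda|\le1$, the exponential series gives $\E e^{\lambda Y}\le1+\lambda^2\,\E(e^{|Y|}-1)\le e^{\lambda^2}$. The Chernoff bound, with $\lambda=t/2$ and $\lambda=(u\wedge1)/4$ respectively, yields
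\[
\prob\big(X(\btheta,\bv)\ge1/2\big)\le2e^{-nt^2/8}+2e^{-n(u^2\wedge u)/16}\le4e^{-n\gamma/16}\,.
\]
By Fubini's theorem, $\E V\le4e^{-n\gamma/16}$.

\medskip
\noindent{\bf Step 2.} \emph{If $M\ge1$, then $V$ is not too small.}

Everywhere on the ball, $\|\nabla\Delta\|_2\le M\tau t$ and $\|\nabla^2\Delta\|_{\op}\le M\tau^2u$. Hence $X$ is $2M$-Lipschitz in $\bv$, and $\nabla\Delta$ is $M\tau^2u$-Lipschitz. By Assumption \ref{ass:Lip}, $\nabla^2\Delta$ is $\Lambda$-Lipschitz, where $\Lambda=J_*+\frac1n\sum_{i}J(\bZ_i)$. When $M\ge1$, it follows that
\begin{align}\label{eq:Lipschitz}
|X(\btheta,\bv)-X(\btheta',\bv')|\le M\Big[2\|\bv-\bv'\|_2+\Big(\frac{\tau u}{t}+\frac{\Lambda}{\tau^2u}\Big)\|\btheta-\btheta'\|_2\Big]\,.
\end{align}
Let $\bx_*=(\btheta_*,\bv_*)$ maximize $X$, and shrink $K$ towards $\bx_*$ by a factor $W$:
\[
K_*=\bx_*+\frac{1}{W}(K-\bx_*)\,,\qquad W=8+4r\Big(\frac{\tau u}{t}+\frac{\Lambda}{\tau^2u}\Big)\,.
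\]
By convexity, $K_*\subseteq K$. On $K_*$ we have $\|\bv-\bv_*\|_2\le2/W$ and $\|\btheta-\btheta_*\|_2\le2r/W$, so \eqref{eq:Lipschitz} gives $X\ge M-M/2\ge1/2$. Therefore $V\ge{\rm vol}\,K_*/{\rm vol}\,K=W^{-2p}$.

\medskip
\noindent{\bf Step 3.} \emph{Conclusion.}

Let $q=2p+1$. By Step 2, $V^{1/q}W^{1-1/q}\ge1$ on the event $\{M\ge1\}$. H\"older's inequality gives
\[
\prob(M\ge1)\le\E\big[V^{1/q}W^{1-1/q}\big]\le(\E V)^{1/q}(\E W)^{1-1/q}\le2e^{-n\gamma/(48p)}\,\E W\,,
\]
where we used Step 1, $3\le q\le3p$ and $W\ge1$. Since $\E\Lambda\le2J_*$, this proves \eqref{eq:Tail}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Uniform}]
Take $t=u=\sqrt{Cp(\log n)/n}$ in \eqref{eq:Tail}. Write $\kappa=C/C_0$ and $m=\big(\kappa\log(p\vee2)\big)\vee\log n$. The hypothesis on $n$ gives $n\ge p\vee48$, and also $\log n=\log p+\log(n/p)\le\frac{n}{2p}+\frac{n}{2p}$. Hence
\[
n/p\ge m\,,\qquad nt^2/p=C\log n\ge C_0m\,,\qquad nt/p\ge\sqrt{C_0}\,m\,,
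\]
the third inequality being the geometric mean of the first two. As $\sqrt{C_0}\ge6\cdot48$, the exponential in \eqref{eq:Tail} is at most $e^{-6m}$. Since $1/t\le n$ and $\kappa\le2m$, the factor in front of it is at most
\[
48\cdot(r\tau\vee1)\cdot p^{\kappa}\cdot n\le e^m\cdot\delta e^{2m}\cdot e^m\cdot e^m=\delta e^{5m}\,.
\]
The product is at most $\delta$.
\end{proof}

\section{Proof of Theorem \ref{thm:Morse}}\label{app:Morse}

We use the basic theorem on ordinary differential equations \cite[Chapter II]{Har}. Let $f$ be locally Lipschitz on an open set $U\subseteq\reals\times\reals^p$. Then $\btheta'=f(s,\btheta)$ has a unique maximal solution through each point of $U$, and its graph leaves every compact subset of $U$ in both directions of time.

Let $\alpha=\tau\sqrt{Cp(\log n)/n}$. We work on the event of Theorem \ref{thm:Uniform}, where $\|\nabla\Delta\|_2\le\alpha\le\varepsilon/2$ and $\|\nabla^2\Delta\|_{\op}\le\eta/2$ throughout the ball. Put $F_s=R+s\Delta$, so that $F_0=R$ and $F_1=\hR_n$.

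\medskip
\noindent{\bf Step 1.} \emph{For each $s\in[0,1]$, the function $F_s$ is $(\varepsilon/2,\eta/2)$-strongly Morse.}

If $\|\nabla F_s(\btheta)\|_2\le\varepsilon/2$, then $\|\nabla R(\btheta)\|_2\le\varepsilon$. So $\btheta$ is interior, and $\|\nabla^2F_s(\btheta)\bw\|_2\ge(\eta-\eta/2)\|\bw\|_2$ for all $\bw$. In particular, the compact set
\[
\Gamma=\big\{(s,\btheta)\in[0,1]\times\Ball^p(r):\ \nabla F_s(\btheta)=\bzero\big\}
\]
lies in the open set $U=\{(s,\btheta)\in\reals\times\reals^p:\ \|\btheta\|_2<r,\ \det\nabla^2F_s(\btheta)\ne0\}$.

\medskip
\noindent{\bf Step 2.} \emph{Follow the critical points.}

Consider on $U$ the equation
\begin{align}\label{eq:Flow}
\btheta'(s)=-\big[\nabla^2F_s(\btheta(s))\big]^{-1}\nabla\Delta(\btheta(s))\,.
\end{align}
Its right side is locally Lipschitz by Assumption \ref{ass:Lip}. Along any solution,
\[
\frac{{\rm d}}{{\rm d}s}\nabla F_s(\btheta(s))=\nabla\Delta(\btheta(s))+\nabla^2F_s(\btheta(s))\,\btheta'(s)=\bzero\,.
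\]
Thus the maximal solution through a point of $\Gamma$ stays in $\Gamma$ while $s\in[0,1]$. As $\Gamma$ is compact, the solution is defined on all of $[0,1]$. By uniqueness, $\Gamma$ is a disjoint union of graphs of such solutions. Hence $\btheta(0)\mapsto\btheta(1)$ is a bijection from the critical points of $R$ to those of $\hR_n$. These sets are finite, because they are compact and non-degenerate critical points are isolated.

Along each solution, the eigenvalues of $\nabla^2F_s(\btheta(s))$ are continuous and never vanish, which proves $(a)$. By \eqref{eq:Flow} and Step 1, $\|\btheta'(s)\|_2\le2\alpha/\eta$, which proves $(b)$. \qed

\section{Degenerate parameter ranges}\label{app:Degenerate}

This appendix justifies Remark \ref{rem:Conventions} and is not used in the proofs above. The counterexamples apply to every choice of universal constant $C_0$, and they also satisfy the bound $\|\nabla^2R(\bzero)\|_{\op}\le\tau^2p^{c_h}$ that we omitted from the assumptions.

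\vspace{0.25cm}

\noindent\emph{The range $r\tau<1$.} Suppose $C$ is defined with $\log(r\tau/\delta)$. Take $\ell(\btheta;\bz)=\<\btheta,\bz\>$ with $\bZ$ standard Gaussian, $\tau=1$, $c_h=0$ and $r=\delta$. Then $C=C_0$. For fixed $n$ and $p$, the gradient error exceeds the stated bound with a positive probability that does not depend on $\delta$. So Theorem \ref{thm:Uniform} fails for small $\delta$.

Only very small $\delta$ can cause this failure. With this definition of $C$, the computation in Appendix \ref{app:Uniform} bounds \eqref{eq:Tail} by $(16+\delta e^{5m})e^{-6m}\le16n^{-6}+\delta/n$, which is at most $\delta$ whenever $\delta\ge n^{-5}$.

\vspace{0.25cm}

\noindent\emph{The case $p=1$.} Here the condition $n\ge Cp\log p$ is empty, and for $n=1$ both bounds would assert that the error is zero. Part $(b)$ also fails for $n=2$. Let $k$ be large, $r=\tau=1$, $c_h=0$, $\delta=e^{-k}$ and $\ell(\theta;z)=z\sin(k\theta)/k^2$, where $Z=\pm k$ with probability $\delta/2$ each and $Z=0$ otherwise. The assumptions hold and $C=C_0k$. With probability $2\delta(1-\delta)>\delta$, exactly one observation is non-zero, and the Hessian error is $k/2$ rather than $O(\sqrt k)$.

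Part $(a)$ does hold for all $n\ge2$. Take $t=\sqrt{C(\log n)/n}$ and $u=t\vee t^2$ in Proposition \ref{prop:Tail}. Then $\gamma=t^2$, and \eqref{eq:Tail} is at most $48\,\delta e^{\kappa}\sqrt C\,n^{1-C/48}\le\delta$.

\vspace{0.25cm}

\noindent\emph{Theorem \ref{thm:Morse} with $n<Cp\log p$.} Let $\bZ$ be uniform on $\{\pm1\}^p$, and take $r=1$, $\delta=1/2$, $n=2$ and
\[
\ell(\btheta;\bz)=\eta\|\btheta\|_2^2+\cos\<\btheta,\bz\>\,,\qquad\eta=A\sqrt p\,.
\]
For fixed $A$ and large $p$, the assumptions hold with $c_h=2$ and a universal $\tau$. Since $\nabla R(\bzero)=\bzero$ and $\nabla^2R\succeq(2\eta-1){\rm I}$, the risk $R$ is $(\eta,\eta)$-strongly Morse, and its only critical point is a minimum. The condition on $n$ that involves $\varepsilon$ and $\eta$ holds if $A$ is a large enough constant. However, $\bzero$ is a critical point of $\hR_n$ at which the Hessian has an eigenvalue at most $2\eta-p/2$, and this is negative for large $p$.

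\end{document}
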